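\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\ch}{\mathcal{H}}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\val}{val}

\title{Order-Optimal NP-Hardness Gaps for the Decoding-Chain Bound in Pliable Index Coding at One and Two Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pliable index coding (PICOD), a server holding $m$ messages broadcasts to $n$ clients, each of which is content with any message that it lacks. The optimal length $\beta$ is bounded below by two decoding-chain bounds and by the nesting number: $\beta\geq\tau_2\geq\tau_1\geq\eta$. The nesting number was proposed as a bound that is easier to compute, with the aim of eventually surpassing $\tau_2$. We determine how far efficient computation can go. We show that $\eta=\tau_1$ for every problem, and compute this number in $O(mn^2)$ time. In contrast, it is NP-hard to distinguish $\beta=1$ from $\tau_2=\Omega(\log n)$, and NP-hard to distinguish $\beta\leq 2$ from $\tau_2=\Omega(\log^2 n)$. If $\mathrm{P}\neq\mathrm{NP}$, both gaps are optimal up to constant factors, and two consequences follow. On problems solvable with one transmission, the best length that a polynomial-time construction can guarantee is $\Theta(\log n)$, even with nonlinear codes. Also, every polynomial-time computable converse is at most $2$ on infinitely many problems for which $\tau_2$ has the largest possible order, $\log^2 n$.
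\end{abstract}

\section{Introduction}
Brahma and Fragouli \cite{BF} introduced \textit{pliable index coding (PICOD)} as a relaxation of the index coding problem of Birk and Kol \cite{BK}. A server has $m$ messages, and each of $n$ clients knows some of them. The server must broadcast enough for every client to learn one further message, which the code designer may choose. The least possible number of transmissions is denoted by $\beta$.

Finding an optimal scheme is NP-hard \cite{BF}, but Song and Fragouli \cite{SF} construct a scheme of length $O(\log^2 n)$ in deterministic polynomial time. Other constructions use conflict-free colorings \cite{KMK} or the maximum degree of the request-set hypergraph \cite{SSK}. For linear codes over a fixed field, \cite{SFhard} gives a hardness gap of $2$ versus $\Omega(\log\log n)$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. That result builds on the hardness of radio broadcast \cite{EK1} (see also \cite{EK2,GL}), a model in which a client cannot combine different transmissions.

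On the converse side, Liu and Tuninetti \cite{LT} solved several symmetric families using decoding chains. Ong et al.\ obtained a decoding-chain bound $\tau_1$ for arbitrary problems \cite{Ong1} and then a stronger bound $\tau_2$ \cite{Ong2}; see also \cite{Ong3}. Both are defined by a minimum over exponentially many decoding choices. Seeking a more tractable bound, Tulasi Sowjanya B.\ and Krishnan \cite{SK} defined the \textit{nesting number} $\eta\leq\tau_1$ and gave a polynomial-time procedure that bounds it from below. They proposed developing the method into a converse tighter than $\tau_2$. This raises the question of how much of the decoding-chain converse an efficient method can capture.

We answer this question. Nested collections capture $\tau_1$ exactly, and in polynomial time (Theorem \ref{thm:eta}). For $\tau_2$ we prove two NP-hardness gaps:
\begin{align*}
\beta=1 \quad&\text{versus}\quad \tau_2=\Omega(\log n) &&\text{(Theorem \ref{thm:one})},\\
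\beta\leq 2 \quad&\text{versus}\quad \tau_2=\Omega(\log^2 n) &&\text{(Theorem \ref{thm:two})}.
\end{align*}
Polynomial-time algorithms match both gaps up to constant factors. The first gap concerns the problems that are simplest from the coding viewpoint, and we know of no earlier unbounded hardness gap for them. The second shows that, unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable converse is always within a factor $o(\log^2 n)$ of $\tau_2$ or better. Hardness of approximating $\beta$ would not by itself show this, since $\tau_2$ might be small on the hard problems.

Section \ref{sec:model} fixes the model. Section \ref{sec:results} recalls the three converses and states our results. Section \ref{sec:reductions} gives the ingredients of the reductions. The main ones are a short certificate that a client decodes nothing (Lemma \ref{lem:cert}), and a small family of nested sets that removes a client's freedom of choice (Lemma \ref{lem:cover}). Section \ref{sec:conclusion} concludes, and the appendices contain the proofs.

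\textit{Notation:} We write $[n]=\{1,\dots,n\}$, and $A\setminus x$ for $A\setminus\{x\}$. The logarithm $\log$ has base $2$. For an indexed family of sets $K_y$, we write $K(A)=\bigcup_{y\in A}K_y$.

\section{System Model and Hypergraph Representation}
\label{sec:model}
A PICOD problem is a hypergraph $\ch$ on $[m]$ whose edge set $\mc S$ consists of $n\geq1$ proper subsets of $[m]$. The messages are $b_1,\dots,b_m\in\mathbb F_q$, and we identify a message with its index. Client $S\in\mc S$ knows the messages in $S$, and its \textit{request set} is $[m]\setminus S$. A problem is given by an explicit list of its clients, or equivalently of their request sets.

A scheme of length $\ell$ is a map $\mathbb F_q^m\to\mathbb F_q^\ell$, not necessarily linear, such that each client $S$ can compute some fixed message $b_{D(S)}$, $D(S)\notin S$, from the codeword and its side-information. Any map $D$ on $\mc S$ with $D(S)\in[m]\setminus S$ is called a \textit{decoding choice}. The least length of a scheme over any finite field is $\beta(\ch)$.

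A set $T\subseteq[m]$ \textit{isolates} a request set $R$ if $|T\cap R|=1$. In that case the transmission $\sum_{j\in T}b_j$ satisfies the corresponding client, over every field.

\section{The Complexity of the Converse Bounds}
\label{sec:results}
\subsection{The converses from \cite{Ong1,Ong2,SK}}
Fix a decoding choice $D$. A \textit{run} starts from $C=\emptyset$ and adds one index at a time until $C=[m]$.
\begin{itemize}
\item If $C\in\mc S$, the run must add $D(C)$.
\item If $C\notin\mc S$, it adds any index outside $C$. Such a step is a \textit{skip}.
\end{itemize}
An \textit{extended run} has one more option when $C\notin\mc S$. It may add $D(S)$ for a client $S\subsetneq C$ with $D(S)\notin C$, and this step is not a skip. The \textit{score} is the number of steps that are not skips. The bound $\tau_1(\ch)$ is the minimum over $D$ of the largest score of a run. The bound $\tau_2(\ch)$ is defined in the same way with extended runs.

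A \textit{nested collection} of length $L$ is a list of non-empty families $\mc S_1,\dots,\mc S_L\subseteq\mc S$ such that, whenever $i<L$, $S\in\mc S_i$ and $j\notin S$, some member of $\mc S_{i+1}$ contains $S\cup\{j\}$. The largest such $L$ is $\eta(\ch)$. By \cite{Ong1,Ong2} and \cite[Theorem 1]{SK},
\begin{equation}
\label{eq:chain}
\beta(\ch)\geq\tau_2(\ch)\geq\tau_1(\ch)\geq\eta(\ch)\geq1.
\end{equation}

\subsection{The nesting number equals $\tau_1(\ch)$}
For $S\in\mc S$ and $C\subseteq[m]$, define
\begin{align}
\dep(S)&=1+\min_{j\notin S}\rho(S\cup\{j\}),\label{eq:dep}\\
\rho(C)&=\max\{\dep(S'):S'\in\mc S,\ S'\supseteq C\},\nonumber
\end{align}
where an empty maximum is $0$. This is a valid recursion, since $\dep(S)$ depends only on clients that strictly contain $S$.

\begin{theorem}
\label{thm:eta}
For every PICOD problem, $\eta(\ch)=\tau_1(\ch)=\rho(\emptyset)$. This number, a longest nested collection, and a decoding choice attaining $\tau_1(\ch)$ can be computed in $O(mn^2)$ time.
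\end{theorem}

\begin{example}
Take the problem in \cite[Example 1]{SK}, with $m=4$ and with sets written as strings. The clients $123$, $124$, $134$, $23$ and $24$ have depth $1$. The clients $12$, $13$, $14$, $2$ and $3$ have depth $2$, and the client $\emptyset$ has depth $3$. Thus $\eta=\tau_1=3$.
\end{example}

\subsection{Hardness gaps for $\tau_2(\ch)$}
\begin{theorem}[One transmission]
\label{thm:one}
\mbox{}
\begin{enumerate}
\item There are a constant $c_1>0$ and a polynomial-time map from 3SAT formulas to PICOD problems such that satisfiable formulas give $\beta(\ch)=1$, and unsatisfiable formulas give
\[
\tau_2(\ch)>1+c_1\log(m+n).
\]
\item There is a deterministic polynomial-time algorithm that either correctly reports $\beta(\ch)>1$, or outputs a linear scheme of length at most $1+\log_{4/3}n$.
\end{enumerate}
\end{theorem}

Part 2 is a direct application of the linear-programming rounding of Guruswami and Trevisan \cite{GT}. We include it to show that part 1 has the right order.

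\begin{theorem}[Two transmissions]
\label{thm:two}
There are a constant $c_2>0$ and a polynomial-time map from 3SAT formulas to PICOD problems such that satisfiable formulas give $\beta(\ch)\leq2$, and unsatisfiable formulas give
\[
\tau_2(\ch)>2+c_2\log^2(m+n).
\]
\end{theorem}

In both theorems, the schemes for satisfiable formulas are plain sums and work over every field. The order in Theorem \ref{thm:two} cannot be increased, because $\tau_2\leq\beta=O(\log^2n)$ \cite{SF}.

\begin{corollary}
\label{cor:main}
Suppose that $\mathrm{P}\neq\mathrm{NP}$.
\begin{enumerate}
\item A polynomial-time algorithm that outputs a valid scheme for every problem, linear or not, uses more than $c_1\log(m+n)$ transmissions on infinitely many problems with $\beta=1$.
\item If $\xi$ is computable in polynomial time and $\xi\leq\beta$ for all problems, then infinitely many problems have $\xi\leq2$ and $\tau_2>c_2\log^2(m+n)$.
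\item Every parameter $f$ with $\tau_2\leq f\leq\beta$ can be approximated in polynomial time within a factor $O(\log^2n)$, but not within $\frac{c_2}{2}\log^2(m+n)$, even with finitely many exceptions.
\end{enumerate}
\end{corollary}

\begin{remark}
A conflict-free coloring of the request sets with $\ell$ colors gives a scheme of length $\ell$ \cite{KMK}. Hence the reduction in Theorem \ref{thm:one} also shows that it is NP-hard to find a conflict-free coloring with $c_1\log n$ colors, even when one vertex set meets each of the $n$ edges exactly once. Our edges have unbounded size. For fixed edge size and a constant number of colors, see \cite{NVWZ}.
\end{remark}

\section{The Ingredients of the Reductions}
\label{sec:reductions}
Throughout, $N$ is the size of the input formula. By padding, we assume that $N$ exceeds a suitable constant.

\subsection{Decoding systems}
We use only the following properties of a decoding choice with short chains. One should read $\dec(A)$ as the set of messages that can be decoded when exactly those in $A$ are unknown.

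\begin{definition}
A \textit{decoding system of height $k$} on a finite set $M$ assigns to each $A\subseteq M$ a set $\dec(A)\subseteq A$ and a number $0\leq g(A)\leq k$, such that:
\begin{itemize}
\item[(D1)] if $x\in B\subseteq A$ and $x\in\dec(A)$, then $x\in\dec(B)$;
\item[(D2)] $g$ is non-decreasing under inclusion, and $g(A\setminus x)\leq g(A)-1$ for all $x\in\dec(A)$.
\end{itemize}
A set $A$ is \textit{blind} if $\dec(A)=\emptyset$.
\end{definition}

By (D1), a union of blind sets is blind. Deleting the elements of $\dec(A)$ from $A$ one at a time shows that
\begin{equation}
\label{eq:list}
|\dec(A)|\leq k.
\end{equation}

\begin{lemma}
\label{lem:system}
If $\tau_2(\ch)\leq k$, then there is a decoding system of height $k$ on $[m]$ in which no request set of $\ch$ is blind.
\end{lemma}

\subsection{Label cover with short lists of star labelings}
A \textit{label cover} instance $\Gamma$ consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\lambda:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The largest fraction of edges satisfied by a labeling is $\val(\Gamma)$. A \textit{star labeling} at $v\in V$ is a labeling of $v$ and its neighbors that satisfies all edges at $v$.

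The next lemma follows by standard operations from \cite{MR} and \cite{DS}.

\begin{lemma}
\label{lem:lc}
For every constant $\kappa>0$ there is a polynomial-time map from formulas to label cover instances $\Gamma$ with $|\Sigma|\leq N$, together with a set $\Lambda_v$ of at most $N$ star labelings at each $v\in V$, such that the following hold.
\begin{enumerate}
\item If the formula is satisfiable, then some labeling restricts to a member of $\Lambda_v$ at every $v$. In particular, it satisfies all edges.
\item Otherwise, $\val(\Gamma)\leq(\log N)^{-\kappa}$.
\end{enumerate}
\end{lemma}

\subsection{One transmission: short certificates of blindness}
\label{subsec:one}
Blindness can always be forced by $O(k)$ decisions to include or exclude a block of messages, however large the blocks are.

\begin{lemma}
\label{lem:cert}
Consider a decoding system of height $k$ and pairwise disjoint, possibly empty, message sets $K_y$, $y\in\Sigma$. There are disjoint $A,O\subseteq\Sigma$ with $|A|+2|O|\leq2k$ such that every set $X$ with
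\[
K(A)\subseteq X\subseteq K(\Sigma\setminus O)
\]
is blind.
\end{lemma}

We call $(A,O)$ a \textit{certificate}. As in the set cover reduction of Lund and Yannakakis \cite{LY}, each request set in Theorem \ref{thm:one} joins complementary sets of labels at the two ends of an edge. We then look for one that respects the certificates at both ends.

With ordinary labels this can fail, because $\pi_e$ may merge a label in $A$ with a label in $O$. We therefore use star labelings $\alpha$ as the messages at $v$, and group them into blocks by $\alpha(v)$. The map $\alpha\mapsto\alpha(u)$ never merges different blocks. This takes the place of the smoothness property of Khot \cite{Khot} and keeps the size polynomial. Stars are used for a different purpose in \cite{MR,DH}.

\subsection{Two transmissions: restricting the clients' choices}
Theorem \ref{thm:two} is proved in two stages. In the first, a client is a pair $(R,W)$ with $W\subseteq R$. It lacks the messages in $R$ but accepts only those in $W$, in the spirit of preferential PICOD \cite{Byrne}.

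For integers $1\leq s<p$ and a tuple $C=(C_1,\dots,C_d)$ of $s$-subsets of $[p]$, put
\[
Y_C=\{z\in[p]^d:z_i\in C_i\text{ for some }i\}.
\]
Lacking the messages indexed by $Y_C$ prevents the decoding of almost all others, even when $Y_C$ is sparse. The proof uses a product partition into induced matchings, of the kind in \cite{BLM}.

\begin{lemma}
\label{lem:box}
Consider a decoding system of height $k$ and arbitrary message sets $K_z$, $z\in[p]^d$. Let $Z_C$ be the set of $z$ for which some $x\in K_z\setminus K(Y_C)$ satisfies $x\in\dec(K(Y_C)\cup\{x\})$. For uniformly random $C$,
\[
\mathbb E|Z_C|\leq k\,p^d/s^{d}.
\]
\end{lemma}

\begin{lemma}
\label{lem:restricted}
There is a polynomial-time map from formulas to a set $M$ and pairs $(R_i,W_i)$, $i\in[n_0]$, with $W_i\subseteq R_i\subseteq M$ and $R_i\neq\emptyset$, such that the following hold.
\begin{enumerate}
\item If the formula is satisfiable, there are $T_1,T_2\subseteq M$ such that, for each $i$, one of $T_1\cap R_i$ and $T_2\cap R_i$ consists of a single element, which lies in $W_i$.
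\item Otherwise, every decoding system of height $(\log N)^{5/2}$ on $M$ has $\dec(R_i)\cap W_i=\emptyset$ for some $i$.
\end{enumerate}
\end{lemma}

The second stage returns to ordinary PICOD. We make many copies of each message, and give a client a blind set of copies of $R\setminus W$, so that it has to decode from $W$. The decoding choice is not known in advance, so we need a small family that always contains enough blind sets. We find them by descending through nested sets, as in \cite{SK}, while keeping their descriptions short.

\begin{lemma}
\label{lem:cover}
For every integer $h\geq1$, one can construct in time $2^{O(h)}$ a set $\Omega$ of size $2h\cdot2^h$ and a family $\mc F$ of at most $2^{68h}$ subsets of $\Omega$ with the following property. For every finite set $K$ and every decoding system of height $h^2/8$ on $K\times\Omega$, the sets $F\in\mc F$ for which $K\times F$ is blind cover all but at most an $e^{-h/8}$ fraction of $\Omega$.
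\end{lemma}

\section{Conclusion}
\label{sec:conclusion}
Unless $\mathrm{P}=\mathrm{NP}$, efficient computation in \eqref{eq:chain} stops between $\tau_1$ and $\tau_2$. The former is the nesting number. The latter admits no approximation of better order than the trivial one. Under the same assumption, the promise that one transmission suffices lowers the efficiently achievable length to $\Theta(\log n)$, whereas a promise of two leaves it at $\Theta(\log^2 n)$. An efficient converse may still exceed $\tau_2$ on particular problems. We have not determined the leading constants, nor the corresponding gaps when the request sets have bounded size.

\appendices

\section{Proof of Theorem \ref{thm:eta}}
Let $L=\rho(\emptyset)$, the largest depth of a client. For $i\in[L]$ put $\mc S_i=\{S\in\mc S:\dep(S)\geq L-i+1\}$. These families are non-empty. If $i<L$, $S\in\mc S_i$ and $j\notin S$, then $\rho(S\cup\{j\})\geq L-i\geq1$. So some member of $\mc S_{i+1}$ contains $S\cup\{j\}$, and hence $\eta(\ch)\geq L$.

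Let $D(S)$ be a minimizing index in \eqref{eq:dep}. If a run for $D$ visits a client $S$ and later a client $S'$, then $S'\supseteq S\cup\{D(S)\}$, so $\dep(S')\leq\dep(S)-1$. All depths lie in $[L]$, so the score is at most $L$. Thus $\tau_1(\ch)\leq L$, and \eqref{eq:chain} gives equality.

To compute the depths, process the clients in order of decreasing size. For a given $S$, one pass over the other clients, at cost $O(m)$ each, gives $\rho(S\cup\{j\})$ for all $j\notin S$. The total time is $O(mn^2)$.

\section{Proof of Lemma \ref{lem:system}}
Let $D$ attain $\tau_2(\ch)$. Put $x\in\dec(A)$ if $x\in A$ and $x=D(S)$ for some client $S$ disjoint from $A$. Property (D1) is immediate.

Let $g(A)$ be the largest length $r$ of a sequence of distinct $x_1,\dots,x_r\in A$ with $x_i\in\dec(\{x_i,\dots,x_r\})$ for all $i$. This function is non-decreasing. By (D1), an element $x\in\dec(A)$ can be placed in front of any such sequence in $A\setminus x$. This gives (D2).

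It remains to show that every such sequence has $r\leq k$. We build an extended run that skips no $x_i$. Suppose that the current set $C\neq[m]$ is not a client. If $C$ misses an index outside $\{x_1,\dots,x_r\}$, skip that index. Otherwise, let $i$ be least with $x_i\notin C$. There is a client $S$ with $D(S)=x_i$ and
\[
S\subseteq[m]\setminus\{x_i,\dots,x_r\}\subseteq C.
\]
Since $S\neq C$, the run can add $x_i$ without a skip. The resulting score is at least $r$, so $r\leq\tau_2(\ch)\leq k$.

\section{Proof of Lemma \ref{lem:lc}}
We use two published results.
\begin{itemize}
\item (Moshkovitz and Raz \cite{MR}.) There is a constant $c_0$ such that the following holds for every sufficiently small fixed $\theta>0$ and $d=\lceil(\log N)^\theta\rceil$. A polynomial-time reduction maps formulas to label cover instances $\Gamma_0$ over an alphabet $\Sigma_0$ with $\log|\Sigma_0|\leq d^{c_0}$. Satisfiable formulas give value $1$, and the others give value at most $1/d$.
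\item (Dinur and Steurer \cite[Corollary 1.3]{DS}.) If $\val(\Gamma)\leq\varepsilon$, then $\val(\Gamma^{\otimes r})\leq(4\varepsilon)^{r/4}$. Here the vertices, edges and labels of $\Gamma^{\otimes r}$ are $r$-tuples, and the maps act coordinatewise.
\end{itemize}
Fix such a $\theta$ with $\theta(c_0+1)<1$.

\textit{Reducing the degree.} Let $P$ be a prime of polynomial size that exceeds both $d$ and the number of edges of $\Gamma_0$. Number the edges at a right vertex $v$ from $0$ to $\delta_v-1$. Replace $v$ by $\delta_v$ new vertices for each $(a,a')\in\mathbb Z_P^2$. Each of these receives, for every $i\in[d]$, a copy of the edge numbered
\[
((a+ia')\bmod P)\bmod\delta_v,
\]
with the same left endpoint and the same map. Call the result $\Gamma_1$. If $\Gamma_0$ has value $1$, so does $\Gamma_1$.

Suppose that $\val(\Gamma_0)\leq1/d$, and fix a labeling of the left side. Let $p_v(y)$ be the fraction of edges at $v$ in $\Gamma_0$ that send their left label to $y$. For random $(a,a')$, the $d$ chosen edges are pairwise independent, and each equals a given edge with probability at most $2/\delta_v$. Let $\zeta$ be the largest fraction of them that one right label satisfies. Counting ordered pairs of chosen edges with equal images gives
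\[
\mathbb E\,\zeta^2\leq\frac1d+4\sum_yp_v(y)^2\leq\frac1d+4\max_yp_v(y).
\]
The average of $\max_yp_v(y)$, with weights proportional to $\delta_v$, is at most $1/d$. By the Cauchy--Schwarz inequality, $\val(\Gamma_1)\leq\sqrt{5/d}$.

\textit{Repetition.} Let $\Gamma=\Gamma_1^{\otimes r}$ with $r=\lceil16\kappa/\theta\rceil$, a constant. For an unsatisfiable formula and large $N$,
\[
\val(\Gamma)\leq(80/d)^{r/8}\leq d^{-r/16}\leq(\log N)^{-\kappa}.
\]
For $v=(v_1,\dots,v_r)$, let $\Lambda_v$ consist of the coordinatewise products of star labelings of $\Gamma_1$ at $v_1,\dots,v_r$. These are star labelings of $\Gamma$. They can be listed by checking at most
\[
|\Sigma_0|^{(d+1)r}\leq2^{r(d+1)d^{c_0}}\leq N
\]
candidates, and the same bound applies to $|\Sigma|=|\Sigma_0|^r$. For a satisfiable formula, the coordinatewise power of a labeling satisfying $\Gamma_1$ has property 1.

\section{Proof of Lemma \ref{lem:cert}}
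Write $\gamma(A)=g(K(A))$. Suppose that $K(A)$ is blind, that $C\cap A=\emptyset$, and that no non-empty $C'\subseteq C$ makes $K(A\cup C')$ blind. We claim that
\begin{equation}
\label{eq:peel}
\gamma(A\cup C)\geq\gamma(A)+|C|.
\end{equation}
If $C\neq\emptyset$, take $x\in\dec(K(A\cup C))$. By (D1), $x\notin K(A)$, so $x\in K_y$ for some $y\in C$. Since the blocks are disjoint, (D2) shows that removing $y$ from $C$ lowers $\gamma(A\cup C)$ by at least one. The claim follows by induction.

Choose $A$ of maximum size such that $K(A)$ is blind and $\gamma(A)\geq|A|/2$. The empty set meets both conditions. Let $O$ be the set of $y\notin A$ for which some $x\in K_y$ satisfies $x\in\dec(K(A)\cup\{x\})$.

Suppose that some non-empty $C\subseteq O$ makes $K(A\cup C)$ blind. Take a minimal such $C$ and an element $y\in C$. Since $y\in O$, (D2) gives $\gamma(A\cup C)\geq\gamma(A)+1$. By minimality, \eqref{eq:peel} applies to $C\setminus y$ and gives $\gamma(A\cup C)\geq\gamma(A)+|C|-1$. Averaging the two inequalities,
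\[
\gamma(A\cup C)\geq\gamma(A)+|C|/2\geq|A\cup C|/2.
\]
This contradicts the choice of $A$. Therefore \eqref{eq:peel} applies to $O$, and $k\geq\gamma(A\cup O)\geq|A|/2+|O|$.

Finally, let $K(A)\subseteq X\subseteq K(\Sigma\setminus O)$ and suppose that $x\in\dec(X)$. By (D1), $x\notin K(A)$ and $x\in\dec(K(A)\cup\{x\})$. So the index of the block containing $x$ lies in $O$, which is impossible. Thus $X$ is blind.

\section{Proof of Theorem \ref{thm:one}}
\textit{Construction.} Apply Lemma \ref{lem:lc} with $\kappa=3$, and let $k=\lceil\log N\rceil$. If some $\Lambda_v$ is empty, the formula is unsatisfiable. We then output the problem with $k+1$ messages and all possible clients, which has $O(N)$ clients and $\tau_2=k+1$. Assume from now on that no $\Lambda_v$ is empty.

We need a family $\mc J$ of subsets of $\Sigma$ such that, for all disjoint $X,Y\subseteq\Sigma$ with $|X|+|Y|\leq4k$, some member of $\mc J$ contains $X$ and avoids $Y$. Naor, Schulman and Srinivasan \cite{NSS} construct such a universal family of size $2^{4k}k^{O(\log k)}\log|\Sigma|$, in time polynomial in this size and $|\Sigma|$. (If $|\Sigma|<4k$, take all subsets.) Both are $N^{O(1)}$.

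The messages are the pairs $(u,a)\in U\times\Sigma$ and the pairs $(v,\alpha)$ with $v\in V$ and $\alpha\in\Lambda_v$. For each edge $e=(u,v)$ and all $J_1,J_2,J_3\in\mc J$, put
\[
B=\pi_e^{-1}(J_1)\cup\bigl(J_2\setminus\pi_e^{-1}(J_3)\bigr),
\]
and include the request set
\begin{equation}
\label{eq:req1}
(\{u\}\times B)\ \cup\ \{(v,\alpha):\alpha\in\Lambda_v,\ \alpha(u)\notin B\}.
\end{equation}
These sets are non-empty, and $m+n\leq N^{O(1)}$.

\textit{Satisfiable formulas.} Let $\lambda$ be the labeling from Lemma \ref{lem:lc}, and let $\lambda_v\in\Lambda_v$ be its restriction to the star at $v$. Let $T$ consist of all $(u,\lambda(u))$ and all $(v,\lambda_v)$. If $\lambda(u)\in B$, then $T$ meets \eqref{eq:req1} exactly in $(u,\lambda(u))$. Otherwise it meets it exactly in $(v,\lambda_v)$. So $T$ isolates every request set, and $\beta(\ch)=1$.

\textit{Unsatisfiable formulas.} Suppose that $\tau_2(\ch)\leq k$, and take the decoding system from Lemma \ref{lem:system}. For $u\in U$, apply Lemma \ref{lem:cert} to the blocks $\{(u,a)\}$, $a\in\Sigma$, to get $(A_u,O_u)$. For $v\in V$, apply it to the blocks $\{(v,\alpha):\alpha(v)=y\}$, $y\in\Sigma$, to get $(A_v,O_v)$. For every vertex $w$, the list $L_w=A_w\cup O_w$ has size at most $2k$.

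Some edge $e=(u,v)$ has
\begin{equation}
\label{eq:disjoint}
\pi_e(L_u)\cap L_v=\emptyset.
\end{equation}
Otherwise, independent uniform choices from the lists would satisfy every edge with probability at least $1/(4k^2)>(\log N)^{-3}$, contrary to Lemma \ref{lem:lc}.

By \eqref{eq:disjoint}, we can choose members of $\mc J$ such that
\begin{itemize}
\item $J_1$ contains $O_v$ and avoids $A_v\cup\pi_e(O_u)$;
\item $J_2$ contains $A_u$ and avoids $O_u$;
\item $J_3$ contains $A_v$ and avoids $\pi_e(A_u)$.
\end{itemize}
The resulting $B$ contains $A_u\cup\pi_e^{-1}(O_v)$ and avoids $O_u\cup\pi_e^{-1}(A_v)$.

The first part of \eqref{eq:req1} is now blind by the certificate at $u$. Every $\alpha\in\Lambda_v$ has $\pi_e(\alpha(u))=\alpha(v)$. So the second part contains all $(v,\alpha)$ with $\alpha(v)\in A_v$, and none with $\alpha(v)\in O_v$. It is blind by the certificate at $v$. The request set \eqref{eq:req1} is therefore blind, a contradiction.

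Hence $\tau_2(\ch)\geq k+1\geq1+\log N$. Since $m+n\leq N^{O(1)}$, part 1 follows.

\textit{The algorithm.} If $\beta(\ch)=1$, take a decoding system of height $1$ from Lemma \ref{lem:system}, and let $T=\{x:x\in\dec(\{x\})\}$. Every request set $R$ has some $x\in\dec(R)$, and $x\in T$ by (D1). A second element $x'\in R\cap T$ would give $g(R)\geq1+g(\{x'\})\geq2$. So $T$ isolates all request sets, and the linear program
\[
0\leq p_j\leq1,\qquad\sum_{j\in R}p_j=1\quad\text{for all request sets }R
\]
is feasible. The algorithm reports $\beta(\ch)>1$ if it is not.

Given a solution, put each $j$ in a random set independently with probability $p_j/2$. This set isolates $R$ with probability
\[
\sum_{j\in R}\frac{p_j}{2}\prod_{i\in R\setminus j}\Bigl(1-\frac{p_i}{2}\Bigr)\geq\frac14.
\]
The method of conditional expectations finds, in polynomial time, a set that isolates at least a quarter of the remaining request sets. Transmit its sum and repeat. After $1+\lfloor\log_{4/3}n\rfloor$ rounds, no client remains.

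\section{Proof of Lemma \ref{lem:box}}
Note that $Z_C\cap Y_C=\emptyset$. Group the pairs $(C,z)$ with $z\notin Y_C$ according to the box $Q=\prod_{i=1}^d(C_i\cup\{z_i\})$. A group has exactly one pair for each $z\in Q$, so it has $(s+1)^d$ pairs. Each of them satisfies $Q\setminus z\subseteq Y_C$.

Let $(C^1,z^1),\dots,(C^r,z^r)$ be the pairs in one group that have $z^j\in Z_{C^j}$, and let $x_1,\dots,x_r$ be corresponding witnesses. For $i\neq j$ we have $x_i\in K_{z^i}\subseteq K(Y_{C^j})$, whereas $x_j\notin K(Y_{C^j})$. So the witnesses are distinct, and (D1) gives $x_j\in\dec(\{x_1,\dots,x_r\})$ for all $j$. By \eqref{eq:list}, $r\leq k$. Thus at most a $k/(s+1)^d$ fraction of all pairs $(C,z)$ have $z\in Z_C$.

\section{Proof of Lemma \ref{lem:restricted}}
\textit{Construction.} Set
\[
s=\lceil\sqrt{\log N}\rceil,\qquad k=s^5,\qquad p=s^7,\qquad d=16.
\]
For large $N$ we have $s>32$, $p^d\leq(\log N)^{57}$ and $p^{sd}\leq N$. Apply Lemma \ref{lem:lc} with $\kappa=57$, so that unsatisfiable formulas give $\val(\Gamma)\leq p^{-d}$.

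Take a prime $P$ with $N\leq P\leq2N$. Identify $\Sigma$ with a subset of $\mathbb Z_P$, and $[p]^d$ with the residues modulo $p^d$. Let $\Phi$ be the family of maps
\[
\phi(y)=((ay+a')\bmod P)\bmod p^d,\quad a,a'\in\mathbb Z_P,\ a\neq0.
\]
Two distinct labels collide under a random $\phi\in\Phi$ with probability at most $p^{-d}$ \cite{CW}. Let $\mc J$ consist of all sets $\phi^{-1}(Y_C)$. Then $|\mc J|\leq4N^3$.

Let $M=(U\cup V)\times\Sigma$. For $v\in V$ and $J\subseteq\Sigma$, define
\[
I_v(J)=\bigcup_{e'=(u',v)\in E}\{u'\}\times\pi_{e'}^{-1}(J).
\]
For each edge $e=(u,v)$ and each $J\in\mc J$, include the pair
\begin{align*}
R&=(\{u,v\}\times\Sigma)\cup I_v(J),\\
W&=(\{v\}\times J)\cup\bigl((\{u\}\times\pi_e^{-1}(\Sigma))\setminus I_v(J)\bigr).
\end{align*}

\textit{Satisfiable formulas.} Let $\lambda$ satisfy all edges. Put $T_1=\{(u,\lambda(u)):u\in U\}$ and $T_2=\{(v,\lambda(v)):v\in V\}$. If $\lambda(v)\in J$, then $T_2\cap R=\{(v,\lambda(v))\}\subseteq W$. Otherwise $T_1$ avoids $I_v(J)$, and $T_1\cap R=\{(u,\lambda(u))\}\subseteq W$.

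\textit{Unsatisfiable formulas.} Consider a decoding system of height $k\geq(\log N)^{5/2}$. For each vertex $w$, let
\[
L_w=\{a:(w,a)\in\dec(\{w\}\times\Sigma)\}.
\]
By \eqref{eq:list}, $|L_w|\leq k$. We choose $v$, $\phi$, $C$ and $e$ in turn.

Let $\mu_v(y)$ be the fraction of edges $e=(u,v)$ at $v$ with $y\in\pi_e(L_u)$. Then $\sum_y\mu_v(y)\leq k$. Some $v$ has $\mu_v(y)\leq kp^{-d}$ for all $y$. Otherwise, label every $v$ by a violating $y$, and every $u$ by a random element of $L_u$ (arbitrarily if $L_u=\emptyset$). This would satisfy more than a $p^{-d}$ fraction of the edges in expectation. Fix such a $v$.

For $\phi\in\Phi$, put $\nu(z)=\sum_{\phi(y)=z}\mu_v(y)$. Then
\[
\mathbb E_\phi\sum_z\nu(z)^2\leq\sum_y\mu_v(y)^2+k^2p^{-d}\leq2k^2p^{-d}.
\]
Fix $\phi$ with $\sum_z\nu(z)^2\leq2k^2p^{-d}$.

Apply Lemma \ref{lem:box} to $K_z=I_v(\phi^{-1}(z))$. With probability at least $1/2$, a random $C$ has $|Z_C|\leq2kp^d/s^d$. The probability that $Y_C$ meets $\phi(L_v)$ is at most $ksd/p=16/s<1/2$. So we can fix $C$ that obeys this size bound and for which $J=\phi^{-1}(Y_C)$ avoids $L_v$. Note that $K(Y_C)=I_v(J)$.

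By the Cauchy--Schwarz inequality,
\[
\sum_{z\in Z_C}\nu(z)\leq\sqrt{4k^3/s^{d}}=2/\sqrt s<1.
\]
The left side is the average, over edges $e=(u,v)$ at $v$, of the number of $y\in\pi_e(L_u)$ with $\phi(y)\in Z_C$. Fix an edge $e$ for which this number is zero.

Let $(R,W)$ be the pair for $e$ and $J$, and suppose that $x\in\dec(R)\cap W$. If $x=(v,y)$, then $y\in J$, and $y\in L_v$ by (D1). This contradicts the choice of $C$. Otherwise $x=(u,a)$, where $\pi_e(a)$ is defined and $x\notin I_v(J)$. By (D1), $a\in L_u$ and $x\in\dec(I_v(J)\cup\{x\})$. So $x$ witnesses $\phi(\pi_e(a))\in Z_C$, which contradicts the choice of $e$. Hence $\dec(R)\cap W=\emptyset$.

\section{Proof of Lemma \ref{lem:cover}}
\textit{The family.} Take an ordered forest of $2h$ complete binary trees of depth $h$, and let $\Omega$ be its set of leaves. For a set $A$ of nodes of equal depth, let $\langle A\rangle$ be the set of leaves below $A$. Let $\sigma(A)$ be the number of ancestors of nodes in $A$, counting the nodes themselves. Define
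\[
\mc F=\{\langle A\rangle:A\neq\emptyset\text{ has equal depth},\ \sigma(A)\leq33h\}.
\]
The set $A$ is the deepest level of its set of ancestors. That set is described by $2h$ bits for the roots, followed by two bits for the children of each of its nodes in breadth-first order. So $|\mc F|\leq2^{68h}$, and $\mc F$ can be listed in time $2^{O(h)}$.

\textit{Cells.} Fix the decoding system, and write $\gamma(A)=g(K\times\langle A\rangle)$. Call a leaf \textit{covered} if it lies in some $F\in\mc F$ with $K\times F$ blind.

We partition the nodes of each depth into \textit{cells} of size $2h$. The roots form the only cell of depth $0$. Each cell $A$ of depth less than $h$ is split into halves $A^+$ and $A^-$ of size $h$, and the children of each half form a cell of the next depth. The half $A^+$ is chosen as follows.

\textit{Light cells: $\sigma(A)\leq33h$.} Start with $B=A$. While $|B|>h$ and $K\times\langle B\rangle$ is not blind, take $(x,\omega)\in\dec(K\times\langle B\rangle)$ and delete the ancestor of $\omega$ from $B$. By (D2), each deletion lowers $\gamma(B)$ by at least one. If the process ends with $|B|=h$, put $A^+=B$. Then
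\begin{equation}
\label{eq:light}
\gamma(A^+)\leq\gamma(A)-h.
\end{equation}
Otherwise $K\times\langle B\rangle$ is blind and $\langle B\rangle\in\mc F$. In that case let $A^+$ be any $h$-subset of $B$, so that all leaves below $A^+$ are covered.

\textit{Heavy cells: $\sigma(A)>33h$.} Let $A'$ and $A''$ be the left and right halves of $A$. A common ancestor of a node in $A'$ and a node in $A''$ is a proper ancestor of the last node of $A'$. Hence $\sigma(A')+\sigma(A'')\leq\sigma(A)+h$. Let $A^+$ be the half with smaller $\sigma$. Then
\begin{equation}
\label{eq:heavy}
\sigma(A^+)\leq(\sigma(A)+h)/2\leq\sigma(A)-16h.
\end{equation}

\textit{Counting uncovered leaves.} A leaf lies below a sequence of cells $A_0,\dots,A_h$. It determines $h$ signs, according to whether it lies below $A_j^+$ or $A_j^-$ for $0\leq j<h$. Each sign sequence belongs to exactly $2h$ leaves. So the signs of a uniformly random leaf are independent and uniform.

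Consider an uncovered leaf. The values $\gamma(A_j)$ are non-increasing and lie between $0$ and $h^2/8$. At every plus sign in a light cell, \eqref{eq:light} holds, since the leaf is uncovered. So there are at most $h/8$ such signs.

Passing from a half to its children increases $\sigma$ by exactly $2h$. Thus $\sigma(A_{j+1})\leq\sigma(A_j)+2h$ always, and \eqref{eq:heavy} improves this by $16h$ at a plus sign in a heavy cell. If there are $r$ such signs, then
\[
0\leq\sigma(A_h)-\sigma(A_0)\leq2h^2-16hr,
\]
where the first inequality uses $\sigma(A_0)=2h=|A_h|$. So $r\leq h/8$.

An uncovered leaf therefore has at most $h/4$ plus signs. By Hoeffding's inequality, the fraction of such leaves is at most $e^{-h/8}$.

\section{Proofs of Theorem \ref{thm:two} and Corollary \ref{cor:main}}
\textit{Theorem \ref{thm:two}.} Take $M$ and the pairs $(R_i,W_i)$, $i\in[n_0]$, from Lemma \ref{lem:restricted}. Put $h=\lceil8\ln(n_0+N)\rceil=\Theta(\log N)$. Then $n_0e^{-h/8}<1$, and $h^2/8\leq(\log N)^{5/2}$ for large $N$. Take $\Omega$ and $\mc F$ from Lemma \ref{lem:cover}.

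The problem $\ch$ has message set $M\times\Omega$. For each $i\in[n_0]$, $F\in\mc F$ and $\omega\in F$, it has the non-empty request set
\[
R_{i,F,\omega}=(W_i\times\{\omega\})\cup\bigl((R_i\setminus W_i)\times F\bigr).
\]
The construction takes polynomial time, so $m+n\leq N^{O(1)}$.

If the formula is satisfiable, then every request set is isolated by $T_1\times\Omega$ or by $T_2\times\Omega$. Hence $\beta(\ch)\leq2$.

Let the formula be unsatisfiable, and suppose that $\tau_2(\ch)\leq h^2/8$. Take the decoding system from Lemma \ref{lem:system}. For each $i$, apply Lemma \ref{lem:cover} to its restriction to $(R_i\setminus W_i)\times\Omega$. By the union bound, there is a single $\omega\in\Omega$ that lies, for every $i$, in some $F_i\in\mc F$ with $(R_i\setminus W_i)\times F_i$ blind.

The request set $R_{i,F_i,\omega}$ is not blind, so there is some $x\in\dec(R_{i,F_i,\omega})$. By (D1), $x$ cannot lie in the blind part, so $x\in W_i\times\{\omega\}$. Since $\omega\in F_i$, the request set contains $R_i\times\{\omega\}$, and (D1) gives $x\in\dec(R_i\times\{\omega\})$. This holds for all $i$. The restriction of the system to $M\times\{\omega\}$ thus contradicts Lemma \ref{lem:restricted}.

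Hence $\tau_2(\ch)>h^2/8$. For large $N$, this exceeds $2+c_2\log^2(m+n)$ with a suitable constant $c_2>0$.

\textit{Corollary \ref{cor:main}.} If part 1 failed, comparing the algorithm's length with $c_1\log(m+n)$ would separate the two cases of Theorem \ref{thm:one} on all but finitely many problems. If part 2 failed, testing whether $\xi\leq2$ would do the same for Theorem \ref{thm:two}. In part 3, an estimate between $f$ and $\frac{c_2}{2}f\log^2(m+n)$ is at most $c_2\log^2(m+n)$ exactly in the satisfiable case of Theorem \ref{thm:two}. The finitely many exceptions can be stored in a table, so each of these would give $\mathrm{P}=\mathrm{NP}$. Finally, $1\leq f\leq\beta$, so the length of the scheme in \cite{SF} approximates $f$ within $O(\log^2n)$.

\end{document}
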